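# Expanding one square: A short proof that adversarially learned statistical procedures approach the minimax risk

Claude

*Autonomous unpublished manuscript*

Luedtke, Carone, Simon, and Sofrygin bounded the excess maximal risk of a procedure trained by stochastic gradient steps against unfavorable distributions. This note proves their theorem, with the same hypotheses and constants, by expanding a single square. The proof uses no auxiliary lemma, approximate subgradient, or recursion on distances, and both conclusions follow from one inequality. It is considerably shorter than the original. Its gain over the shortest classical argument is one of organization only, because the two rest on the same inequalities. A second result explains this limit: among the usual quadratic certificates, in a case where the bound is attained, those inequalities and their weights are forced.

## INTRODUCTION

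### Motivation and background

Minimax procedures can seldom be written down. Luedtke *et al.* (*1*) proposed to compute them by repeatedly finding a distribution at which the current procedure does badly and taking a gradient step to lower the risk there. Their Theorem 1 justifies this scheme for convex risks, allowing for noisy gradients and an imperfect search over distributions.

### Existing work on the convergence of subgradient methods

The proof in (*1*) adapts that of (*2*). One lemma controls a first-order remainder, and another shows that the computed gradients are approximate subgradients of the maximal risk. A recursion for the squared distance to a minimax procedure is then solved by induction. Convergence follows by splitting the resulting ratio and choosing two thresholds.

The shortest earlier proof that I know is obtained by combining two classical arguments. The first sums the distance recursion in expectation and bounds a minimum by a weighted average (*3*, *4*). The second, used by Correa and Lemaréchal for approximate subgradients (*5*), obtains convergence by contradiction: a persistent gap would make a squared distance negative.

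Another line of research treats a convergence proof as a certificate, that is, a nonnegative combination of known inequalities plus a sum of squares (*6*, *7*). Berg Thomsen *et al.* search for simpler proofs by making such certificates sparse (*8*). Zoll and Grimmer describe all optimal fixed-step subgradient methods through their proof multipliers (*9*).

### Contributions and organization of this article

I apply convexity directly to the risk at the selected distribution and insert the best gap at the outset. The resulting estimate controls exactly the cross terms of one square, so no intermediate distances need to be tracked and no averaging step remains. The single-square presentation follows the viewpoint of (*6*, *7*), and the closing contradiction is that of (*5*).

I have not found a proof based on a simpler idea than the classical one, and in that respect this note falls short of improving on the best known proof. Proposition 1 shows that no such improvement exists within a standard class of certificates. It plays no part in the proof of the theorem.

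The setting comes next, followed by the statements and a discussion. Both proofs are in Materials and Methods.

### Statistical procedures and the learning scheme

Procedures are elements of a real Hilbert space $\mathcal S$. In (*1*), this is a space of square-integrable functions of the data, but only its inner product matters here. Let $\mathcal P$ be the statistical model and $\mathcal R(S,P)\in\mathbb R$ the risk of $S$ at $P$. Write

$$\mathcal R^\star(S)=\sup_{P\in\mathcal P}\mathcal R(S,P),\qquad r^\star=\inf_{S\in\mathcal S}\mathcal R^\star(S)$$

Fix an initial procedure $S_1$ and deterministic step sizes $\zeta_k>0$. At step $k$, a distribution $P_k$ is selected, and

$$S_{k+1}=S_k-\zeta_k\hat g_k \tag{1}$$

Given $(S_k,P_k)$, the random element $\hat g_k$ has law $Q(S_k,P_k)$. Its conditional mean in $\mathcal S$ is the gradient $g_k=g(S_k,P_k)$ defined in A1 below. This is the form of unbiasedness used in the proof in (*1*). As there, measurability is taken for granted.

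The expected search error and the best expected excess risk are

$$\epsilon_k=\mathrm E[\mathcal R^\star(S_k)-\mathcal R(S_k,P_k)],\qquad \Delta_K=\min_{1\le k\le K}\mathrm E[\mathcal R^\star(S_k)]-r^\star$$

The second quantity is called $\varepsilon_K$ in (*1*), and its definition presupposes that $r^\star$ is finite.

## RESULTS

### Theoretical guarantees

The conditions are those of (*1*).

A1) Each $\mathcal R(\cdot,P)$ has a Gâteaux gradient $g(S,P)\in\mathcal S$ at every $S$. That is, $\frac{d}{dt}\mathcal R(S+th,P)|_{t=0}=\langle g(S,P),h\rangle$ for all $h\in\mathcal S$.

A2) Each $\mathcal R(\cdot,P)$ is convex.

A3) The set $\mathcal S^\star=\{S:\mathcal R^\star(S)=r^\star\}$ has at least one element.

A4) $M=\sup_{S,P}\mathrm E_{\hat g\sim Q(S,P)}\|\hat g\|^2<\infty$.

A5) $\rho=\inf_{S\in\mathcal S^\star}\|S_1-S\|<\infty$.

A6) $\sum_k\zeta_k=\infty$, $\zeta_k\to0$, and $\epsilon_k\to0$.

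**Theorem 1** [Luedtke *et al.* (*1*)]. Under A1 to A5, for every $K\ge1$,

$$\Delta_K\le\frac{\rho^2+\sum_{k=1}^K\zeta_k(M\zeta_k+2\epsilon_k)}{2\sum_{k=1}^K\zeta_k} \tag{2}$$

Under A1 to A6, $\Delta_K\to0$.

### Limits to further simplification

A proof of Eq. 2 must cover the following deterministic case. Gradients are exact, $\epsilon_k=0$, $M=\zeta_k=1$, and some $S^\star\in\mathcal S^\star$ satisfies $\|S_1-S^\star\|^2\le K$. Equation 2 then gives $\Delta_K\le1$.

Put $x_k=S_k-S^\star$ and $f_k=\mathcal R^\star(S_k)-r^\star$, and represent $S^\star$ by $x_0=g_0=0$ and $f_0=0$. Convexity says that

$$D_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle\ge0\qquad(i,j\in\{0,\dots,K\},\ i\ne j)$$

Following (*6*, *7*), define a *quadratic certificate* to be an identity

$$1-\Delta=a(K-\|x_1\|^2)+\sum_{k=1}^K b_k(1-\|g_k\|^2)+\sum_{k=1}^K c_k(f_k-\Delta)+\sum_{i\ne j}\lambda_{ij}D_{ij}+\sum_m\|L_m\|^2 \tag{3}$$

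Here the weights are nonnegative constants, and the $L_m$ are finitely many fixed linear combinations of $x_1,g_1,\dots,g_K$. The identity must hold for all real $\Delta,f_1,\dots,f_K$ and all $x_1,g_1,\dots,g_K\in\mathbb R^{K+1}$, with $x_k=x_1-\sum_{l=1}^{k-1}g_l$. On an actual run with $\Delta=\Delta_K$, every term on the right is nonnegative, so the identity proves $\Delta_K\le1$.

**Proposition 1** (Uniqueness of the certificate). For each $K\ge1$, Eq. 3 holds if and only if

$$a=b_k=\frac1{2K},\qquad c_k=\lambda_{0k}=\frac1K,\qquad \sum_m\|L_m\|^2=\frac1{2K}\Big\|x_1-\sum_{l=1}^Kg_l\Big\|^2$$

for $k=1,\dots,K$, and every other $\lambda_{ij}$ is zero.

## DISCUSSION

The proof of Theorem 1 uses one tangent inequality and one second-moment bound per step, together with a single square. By Proposition 1, no quadratic certificate can use fewer of these ingredients or exchange them for others. The classical proof reduces to the same certificate once its recursion is summed. The proposition is limited to identities of the form of Eq. 3. It does not rule out arguments that use auxiliary points or reasoning of another kind.

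The proof also avoids a slip in (*1*). The last line of Eq. 18 there omits a factor $t$ before $\mathrm{Rem}(S,\tilde S;P)$. With that factor restored, setting $t=0$ yields only $0\le0$, and one must instead divide by $t$ and let $t\downarrow0$. The lemma concerned remains true.

## MATERIALS AND METHODS

### Proof of Theorem 1

Fix $K$ and $S^\star\in\mathcal S^\star$. By A4 and Eq. 1, each $\hat g_k$ and $S^\star-S_k$ is square integrable. The function $t\mapsto\mathcal R(S_k+t(S^\star-S_k),P_k)$ is convex, so its derivative at $0$, which is $\langle g_k,S^\star-S_k\rangle$, is at most its increment over $[0,1]$. Using unbiasedness and $\mathcal R(S^\star,P_k)\le r^\star$, we get, for $k\le K$,

$$\mathrm E\langle\hat g_k,S^\star-S_k\rangle=\mathrm E\langle g_k,S^\star-S_k\rangle\le r^\star-\mathrm E[\mathcal R(S_k,P_k)]\le\epsilon_k-\Delta_K \tag{4}$$

Now expand the square of $(S^\star-S_1)+\zeta_1\hat g_1+\dots+\zeta_K\hat g_K$. The terms preceding $\zeta_k\hat g_k$ add up to $S^\star-S_k$, so A4 and Eq. 4 give

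$$\begin{aligned}0&\le\mathrm E\Big\|S^\star-S_1+\sum_{k=1}^K\zeta_k\hat g_k\Big\|^2\\&=\|S^\star-S_1\|^2+\sum_{k=1}^K\Big(\zeta_k^2\,\mathrm E\|\hat g_k\|^2+2\zeta_k\,\mathrm E\langle\hat g_k,S^\star-S_k\rangle\Big)\\&\le\|S^\star-S_1\|^2+\sum_{k=1}^K\zeta_k(M\zeta_k+2\epsilon_k-2\Delta_K)\end{aligned} \tag{5}$$

Taking the infimum over $S^\star$ and solving for $\Delta_K$ gives Eq. 2.

The sequence $\Delta_K$ is nonincreasing, with a limit $\delta\ge0$, so Eq. 5 also holds with $\delta$ in place of $\Delta_K$. If A6 holds and $\delta>0$, then the summands are eventually below $-\delta\zeta_k$ and the last line tends to $-\infty$, which is impossible. Hence $\delta=0$. ∎

*Remark.* Like the proof in (*1*), this one treats each $\epsilon_k$ as finite, which loses nothing. Equation 2 is trivial if one of its terms is infinite. Under A6, $\epsilon_k$ is finite from some index $m$ onward. Convergence then follows by starting the sums in Eq. 5 at $m$, with $S_m$ in place of $S_1$ and the finite constant $\mathrm E\|S^\star-S_m\|^2$ as the first term.

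### Proof of Proposition 1

The stated weights give an identity because $D_{0k}=\langle g_k,x_k\rangle-f_k$ and

$$\Big\|x_1-\sum_kg_k\Big\|^2=\|x_1\|^2+\sum_k\|g_k\|^2-2\sum_k\langle g_k,x_k\rangle$$

The converse uses the standard device of complementary slackness, at a version of the classical hard instance for subgradient methods [(*10*), section 3.2]. Let $e_1,\dots,e_K$ be orthonormal, and substitute

$$g_k=e_k,\qquad x_1=e_1+\dots+e_K,\qquad f_1=\dots=f_K=\Delta=1$$

These values come from running the scheme on the linear risks $0,\langle e_1,\cdot\rangle,\dots,\langle e_K,\cdot\rangle$, and this run attains equality in Eq. 2.

Here $x_k=e_k+\dots+e_K$ for $k\ge1$, so $D_{ij}=1$ when $i>j$ and $D_{ij}=0$ when $i<j$. Equation 3 becomes

$$0=\sum_{i>j}\lambda_{ij}+\sum_m\|L_m\|^2$$

Therefore $\lambda_{ij}=0$ for $i>j$, and every $L_m$ vanishes at this point. A combination $\alpha x_1+\sum_k\beta_kg_k$ vanishes here only if $\beta_k=-\alpha$ for all $k$. It follows that $\sum_m\|L_m\|^2=s\|x_1-\sum_kg_k\|^2$ identically, for some $s\ge0$.

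Return to arbitrary values of the variables. The convexity terms that remain are

$$D_{0j}=-f_j+\langle g_j,x_1\rangle-\sum_{l=1}^{j-1}\langle g_j,g_l\rangle,\qquad D_{ij}=f_i-f_j-\sum_{l=i}^{j-1}\langle g_j,g_l\rangle\quad(1\le i<j)$$

Every positive definite matrix of order $K+1$ is a Gram matrix of vectors $x_1,g_1,\dots,g_K\in\mathbb R^{K+1}$. We may therefore compare coefficients of inner products in Eq. 3.

- The coefficient of $\langle g_j,x_1\rangle$ gives $\lambda_{0j}=2s$.
- For $j\ge2$, that of $\langle g_j,g_{j-1}\rangle$ gives $\sum_{i=0}^{j-1}\lambda_{ij}=2s$. By nonnegativity, $\lambda_{ij}=0$ for $1\le i<j$.
- Those of $\|x_1\|^2$, $\|g_k\|^2$, and $f_k$ then give $a=b_k=s$ and $c_k=2s$.
- That of $\Delta$ gives $\sum_kc_k=1$, so $s=1/(2K)$. ∎

## REFERENCES AND NOTES

1. A. Luedtke, M. Carone, N. Simon, O. Sofrygin, Learning to learn from data: Using deep adversarial learning to construct optimal statistical procedures. *Sci. Adv.* **6**, eaaw2140 (2020).
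2. S. Boyd, L. Xiao, A. Mutapcic, Subgradient methods (lecture notes for EE392o, Stanford University, 2003).
3. S. Boyd, Stochastic subgradient method (lecture slides for EE364b, Stanford University).
4. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* **19**, 1574–1609 (2009).
5. R. Correa, C. Lemaréchal, Convergence of some algorithms for convex minimization. *Math. Program.* **62**, 261–275 (1993).
6. Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.* **145**, 451–482 (2014).
7. B. Goujaud, A. Dieuleveut, A. Taylor, On fundamental proof structures in first-order optimization. arXiv:2310.02015 (2023).
8. D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, A. Taylor, Finding simple proofs for first-order optimization. arXiv:2607.08753 (2026).
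9. A. Zoll, B. Grimmer, A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240 (2026). Proposition 1 concerns the best iterate of a single method and may be implicit in this broader analysis. I claim no priority for it.
10. Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course* (Kluwer, 2004).
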